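\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tV}{\tilde V}
\newcommand{\bU}{\bar U}

\begin{document}

\title{Sharp Thresholds for the Reconstruction of Integers from Pairwise Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a set of integers from its pairwise distances, listed without multiplicities. Jaganathan and Hassibi showed that a random $k$-element subset of $\{0,\dots,n-1\}$ can be recovered in polynomial time, up to shift and reversal, when $k=O(n^{1/2-\eps})$.

In this work, we find the exact limit of recovery. Write $k^2/n=\ln n-3\ln\ln n+\theta$. If $\theta\le\ln16-\eps$, a deterministic polynomial-time algorithm recovers the set with high probability. If $\theta\ge\ln16+\eps$ and $k\le n/2$, no method does, even with unlimited time and knowledge of $k$. Uniqueness among sets of all sizes is lost earlier, at $\theta=\ln4$, and we compute its limiting probability inside the critical window.
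\end{abstract}

\section{Introduction}

For a finite set of integers $A$, let $W(A)=\{|y-y'|:y,y'\in A\}$. We are given $W=W(V)$ for an unknown set $V$, and we want to find $V$. Any set with distance set $W$ is called a \emph{solution}. The sets $c\pm V$ are always solutions. We call them \emph{equivalent} to $V$, and recovery means finding one of them.

Two further ambiguities can occur. The set $\{0,1,4,6\}$ has distance set $\{0,1,\dots,6\}$, so inserting the point $3$ changes nothing. This does no harm if we look for the smallest solution. The sets $\{0,1,2,5\}$ and $\{0,1,3,5\}$ both have distance set $\{0,1,\dots,5\}$. Here one point has been exchanged for another, and size does not help. We show that these two ambiguities decide when a random set can be recovered.

\subsection{Phase Retrieval}

Measuring the Fourier magnitude of a zero-padded signal amounts to measuring its autocorrelation. If the signal has support $V$ and generic non-zero entries, the non-negative lags with non-zero autocorrelation form the set $W(V)$. Two-stage methods for sparse phase retrieval first compute $V$ from this set and then solve for the entries \cite{joh}. Our result gives the exact range of the first stage for a uniformly random support.

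\subsection{Computational Biology}

In a partial digest experiment, one measures the lengths of the DNA fragments between pairs of restriction sites and asks for the positions of the sites \cite{skiena,dakic}. The problem studied here is the version in which the experiment shows which lengths occur, but not how often.

\section{Contributions}

With multiplicities, the question is the classical turnpike problem, for which Skiena, Smith and Lemke \cite{skiena} gave a backtracking algorithm that works inwards from the two ends. Without multiplicities, Jaganathan and Hassibi \cite[Theorem 3.1]{jh} obtained polynomial-time recovery of a random $k$-subset of $\{0,\dots,n-1\}$ for $k=O(n^{1/2-\eps})$. Jaganathan, Oymak and Hassibi treat the same range in \cite[Theorem III.2]{joh}. In \cite[Section V]{limits} they state the guarantee as $k=o(\sqrt n)$, and argue that support recovery fails for $k\ge c\sqrt{n\ln n}$ with an unspecified constant $c$. Novikov and White \cite{nw} give a fast algorithm for a Gaussian model in higher dimensions, again for sparsity exponents below $1/2$.

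At $k\asymp\sqrt n$ a constant fraction of the distances become repeated, and beyond this scale almost every possible distance occurs \cite{hm}. We know of no earlier guarantee for recovery from $W$ in either regime. We show that efficient recovery continues up to $k\sim\sqrt{n\ln n}$, and we locate the critical value of $k^2/n$ up to $o(1)$. The computational and information-theoretic thresholds agree to this precision.

The intersection step and the graph step of our algorithm are those of \cite{jh}. We start them from two points at each end and alternate them three times. The main novelty is the analysis, which follows the few distances that are missing from $W$. Among the tools, Lemma \ref{pattern} is a disjoint-family argument in the manner of Erd\H{o}s and Tetali \cite{et}. Lemma \ref{switch} is a variant of the size-bias argument used for isolated vertices of random graphs in \cite{ggr}. We do not treat circular distances.

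\section{Main Result}

Let $V=\{v_0<\dots<v_{k-1}\}$ be a uniformly random $k$-subset of $[n]=\{0,\dots,n-1\}$, let $W=\{w_0<\dots<w_{K-1}\}$ be its distance set, and put
\[
\theta=\frac{k^2}{n}-\ln n+3\ln\ln n,\qquad \mu_0=\frac{2n}{k}\,e^{-k^2/(2n)} .
\]

\begin{thm}[Main Result]\label{main}
Let $\eps,\delta>0$, $n>n(\eps,\delta)$ and $1\le k\le n/2$.
\begin{enumerate}[(i)]
\item If $\theta\le\ln16-\eps$, then with probability greater than $1-\delta$, Algorithm \ref{algo} returns a set equivalent to $V$, and every solution contains a set equivalent to $V$. The algorithm is deterministic, reads only $W$, and runs in polynomial time.
\item If $\theta\ge\ln16+\eps$, then with probability greater than $1-\delta$ there are at least $\sqrt n$ pairwise inequivalent solutions with $k$ elements. No procedure given $W$, $n$ and $k$ recovers $V$ with probability greater than $\delta$.
\item If $\theta\le\ln4-\eps$, then with probability greater than $1-\delta$ every solution is equivalent to $V$. If $\theta\ge\ln4+\eps$, then with probability greater than $1-\delta$ there is a solution with $k+1$ elements.
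\end{enumerate}
\end{thm}

\begin{thm}[Critical Window]\label{window}
If $\mu_0=\ln n-\frac32\ln\ln n+t+o(1)$ for a fixed real $t$, then the probability that every solution is equivalent to $V$ tends to $\exp(-\sqrt{2\pi}\,e^{-t})$.
\end{thm}

The two parameters are related as follows: $\mu_0$ decreases as $k$ increases, and
\begin{equation}\label{mu0}
\mu_0=(2e^{-\theta/2}+o(1))\ln n\qquad\text{for bounded }\theta .
\end{equation}

The case $k\le2$ is trivial, so assume $k\ge3$. Put $D=w_{K-1}$ and $a=D-w_{K-2}$. In any solution, the smaller of the first and last gaps equals $a$. Hence every solution is equivalent to a \emph{normalized} one, meaning a solution $U'$ with $\{0,a,D\}\subseteq U'\subseteq[0,D]$. Our target is the normalized solution
\[
U=\begin{cases}V-v_0&\text{if }v_1-v_0=a,\\ v_{k-1}-V&\text{otherwise.}\end{cases}
\]

\section{Theory}

A \emph{representation} of $d\ge1$ in a set is a pair of its elements at distance $d$. A set is \emph{forced} if it is contained in every normalized solution.

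\subsection{Intersection Step}

If $F$ is forced, then every normalized solution is contained in
\[
Z(F)=\{z\in\{0,\dots,D\}: |z-f|\in W\text{ for all }f\in F\}.
\]

\subsection{Graph Step}

Let $Z$ contain every normalized solution. In the graph $G(Z)$, join distinct $z,z'\in Z$ if $|z-z'|$ belongs to $W$ and has no other representation in $Z$. Every normalized solution must use this pair. So the non-isolated vertices of $G(Z)$ form a forced set.

\subsection{Witnesses and Ghosts}

Let $A\subseteq[n]$ and $x\in[n]$. A point $w\in A\setminus\{x\}$ is a \emph{witness} of $x$ in $A$ if $\{x,w\}$ is the only representation of $|x-w|$ in $A\cup\{x\}$. Witnesses serve both steps. If $x\notin A$, then $|x-w|\notin W(A)$, so knowing $w$ excludes $x$. If $x\in A$, then $x$ is needed to explain $|x-w|$. A \emph{ghost} of $A$ is a point $x\in[n]\setminus A$ with $W(A\cup\{x\})=W(A)$. A ghost has no witness.

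The following picture guides the proof. Witnesses are scarcest near $n/2$, where a point has none with probability about $e^{-\mu_0}$. Among the $n$ possible points, such a point first appears at $\mu_0\sim\ln n$. Among the $n^{1/2+o(1)}$ points of $V$, it first appears at $\mu_0\sim\frac12\ln n$. By \eqref{mu0}, these values correspond to $\theta=\ln4$ and $\theta=\ln16$.

\section{Algorithm}

\begin{algorithm}[H]
\caption{Three-Round Recovery}\label{algo}
\textbf{Input:} Distance set $W$\\
\textbf{Output:} Candidate for $U$
\begin{enumerate}[1.]
\item If $K\le2$, return $W$. Otherwise compute $D$ and $a$.
\item Let $f$ be the second largest element of $W\cap(W+a)$, and put $F_0=\{0,a,f,D\}$.
\item For $i=1,2,3$: put $Z_i=Z(F_{i-1})$, and obtain $F_i$ by adding to $F_{i-1}$ the non-isolated vertices of $G(Z_i)$.
\item Return $F_3$.
\end{enumerate}
\end{algorithm}

All these sets lie in $W$, so $O(K^2\log K)$ operations suffice. Each round can also be carried out with three convolutions of length $O(n)$, which gives $O(n\log n)$ arithmetic operations. Near the threshold $K\sim n$, so this is almost linear in the size of the input.

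Lemma \ref{seed} justifies step 2. Lemma \ref{rounds} treats the first two rounds, and Lemma \ref{last} treats the third.

\section{Proof of Main Theorem}

Put $p=k/n$, $\lambda=k^2/n$ and $q(d)=e^{-p^2(n-d)}$. An event holds \emph{with high probability} (whp) if its probability is $1-o(1)$. It holds \emph{with overwhelming probability} (wop) if its probability is $1-O(n^{-r})$ for every fixed $r$. All estimates are uniform in $k$ and in the deterministic points, sets and maps involved. In particular, polynomially many wop events hold simultaneously wop. Unless stated otherwise, we assume
\begin{equation}\label{range}
n^{1/7}\le k\le10\sqrt{n\ln n}.
\end{equation}
The other values of $k$ are easier and are treated in Sections \ref{possible} and \ref{impossible}.

Let $V_m$ be a uniform $m$-subset of $[n]$, and let $\tV$ contain each point of $[n]$ independently with probability $p$. If $|m-k|\le\sqrt k$, then $\Pr\{|\tV|=m\}\ge c/\sqrt k$ by Stirling's formula. So for any family of sets $\mathcal A$,
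\begin{equation}\label{transfer}
\Pr\{V_m\in\mathcal A\}=O(\sqrt k)\Pr\{\tV\in\mathcal A\}.
\end{equation}

\subsection{Missing Distances}

Call $d\ge1$ \emph{$R$-rare} in a set if it has at most $R$ representations there.

\begin{lem}\label{janson}
Fix $r,s,R\ge0$. For distinct $d_1,\dots,d_r\in\{1,\dots,n-1\}$ and distinct integers $y_1,\dots,y_s$:
\begin{enumerate}[(i)]
\item $\Pr\{d_1,\dots,d_r\notin W(\tV)\}=(1+O(np^3))\prod_i q(d_i)$.
\item The probability that all $y_j$ lie in $\tV$ and all $d_i$ are $R$-rare in $\tV$ is $O\big((\ln n)^{Rr}p^s\prod_iq(d_i)\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) There are $N=\sum_i(n-d_i)$ pairs in $[n]$ at these distances, and at most $2r^2n$ ways to choose two of them that intersect. The inequalities of Harris and Janson \cite[Chapters 6 and 8]{as} place the probability between $(1-p^2)^N$ and $\exp(-Np^2+2r^2np^3)$. Note that $np^3\le n^{-1/2+o(1)}$.

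(ii) Form $A$ from $\tV$ by deleting all $y_j$, and deleting each other point independently with probability $1/\ln n$. Given the event in (ii), all $d_i$ are missing from $W(A)$ with probability at least $(\ln n)^{-Rr}$. The set $A$ is independent of the event that all $y_j$ lie in $\tV$. It is distributed as a binomial set of density $p'=p(1-1/\ln n)$ conditioned to avoid the $y_j$, and this condition has probability $1-o(1)$. Now apply the bound in (i) at density $p'$, and use $e^{-p'^2(n-d)}\le e^{2\lambda/\ln n}q(d)=O(q(d))$.
\end{proof}

\begin{lem}\label{pattern}
Fix $g,h,R\ge0$ with $g+h\ge1$, and $\eta>0$. Let $I\subseteq[n]$. Let $\phi_1,\dots,\phi_g:I\to\mathbb Z$ and $\psi_1,\dots,\psi_h:I\to\{1,\dots,n-1\}$ be at most two-to-one. Suppose that for each $y$ the $\phi_i(y)$ are distinct and the $\psi_i(y)$ are distinct. Let $A$ be $\tV$, or $V_m$ with $|m-k|\le\sqrt k$. Let $N$ count the $y\in I$ for which all $\phi_i(y)$ lie in $A$ and all $\psi_i(y)$ are $R$-rare in $A$. Put $\sigma=p^g\sum_{y\in I}\prod_iq(\psi_i(y))$.
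\begin{enumerate}[(i)]
\item $N\le n^\eta(1+\sigma)$ wop.
\item If $\sigma\le n^{-1/3}$, then $N\le C_0$ with probability $1-O(n^{-10})$, where $C_0=C_0(g,h)$.
\end{enumerate}
\end{lem}
\begin{proof}
Two indices \emph{conflict} if they share a $\phi$-value or a $\psi$-value. Each index conflicts with at most $\Delta=2(g^2+h^2)$ indices, itself included. Fix $r$ and let $t\ge2r\Delta$. If $N\ge t$, there are at least $(t/2)^r$ ordered $r$-tuples of counted indices without conflicts. For $A=\tV$, Lemma \ref{janson}(ii) and Markov's inequality give
\[
\Pr\{N\ge t\}=O\Big(\big((\ln n)^{Rh}\sigma/t\big)^r\Big).
\]
For (i), take $t=n^\eta(1+\sigma)$ and $r$ large. For (ii), take $r=33$ and $t=66\Delta$. Then use \eqref{transfer}.
\end{proof}

For $x\in[n]$ and $I\subseteq[n]$, define
\[
M_x(A,I)=\{y\in I\setminus\{x\}:|x-y|\notin W(A)\},\qquad \mu(x,I)=p\sum_{y\in I\setminus\{x\}}q(|x-y|).
\]
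We omit $I$ when $I=[n]$. The case $g=h=1$ of Lemma \ref{pattern}(i) says that, for injective $\phi$, wop
\begin{equation}\label{basic}
\#\{y\in I\setminus\{x\}:\ |x-y|\text{ is $R$-rare in }A,\ \phi(y)\in A\}\le n^\eta(1+\mu(x,I)).
\end{equation}

\begin{lem}\label{conc}
Let $\mu=\mu(x,I)$ and $|m-k|\le\sqrt k$. Then wop
\[
\big|\,p\,|M_x(V_m,I)|-\mu\,\big|\le n^{-1/5}(1+\mu).
\]
\end{lem}
\begin{proof}
By \eqref{transfer}, it suffices to treat $H=|M_x(\tV,I)|$. Lemma \ref{janson}(i) gives $p\,\E H=(1+O(np^3))\mu$. Let $\xi_i$ be the indicator of $i\in\tV$, let $\mathcal F_i$ be generated by $\xi_0,\dots,\xi_i$, and put
\[
N_i=|M_x(\tV\setminus\{i\},I)|-|M_x(\tV\cup\{i\},I)|.
\]
If $y$ contributes to $N_i$, then $|x-y|$ is $2$-rare in $\tV$ and one of $i\pm(x-y)$ lies in $\tV$. Since $N_i\le n$, \eqref{basic} gives $\|N_i\|_r=O(n^{0.01}(1+\mu))$ for each fixed $r\ge2$.

The martingale differences of $H$ are $\Delta_i=(p-\xi_i)\E[N_i|\mathcal F_{i-1}]$. Rosenthal's inequality \cite[Theorem 2.12]{hh} states that
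\[
\E\Big|\sum_i\Delta_i\Big|^r\le C_r\Big(\E\Big[\Big(\sum_i\E[\Delta_i^2|\mathcal F_{i-1}]\Big)^{r/2}\Big]+\sum_i\E|\Delta_i|^r\Big).
\]
We have $\E|\xi_i-p|^r\le\E|\xi_i-p|^2\le p$. By the inequalities of Minkowski and Jensen, the right side is therefore at most $C_r(k^{r/2}+k)\max_i\|N_i\|_r^r$. As $p\sqrt k\le n^{-1/4+o(1)}$, we obtain $p\|H-\E H\|_r=O(n^{-0.23}(1+\mu))$. Markov's inequality with large $r$ completes the proof.
\end{proof}

Put $\rho=1/200$, and let $\Omega$ be the set of points of $[n]$ within $\rho n/2$ of an end of $[n]$. Suppose $\lambda\ge\rho\ln n$ and $\Omega\subseteq I\subseteq[n]$. Summing a geometric series from each end gives
\begin{equation}\label{centre}
\mu(x,I)=\big(1+O(n^{-\rho^2/2})\big)\,\mu_0\cosh\big(p^2(x-n/2)\big)\qquad\text{for }x\in[0.4n,0.6n].
\end{equation}
For the other $x$, let $\Omega_x$ be the half of $\Omega$ farther from $x$. If also $\lambda\le\ln n$, then
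\begin{equation}\label{side}
\mu(x,\Omega_x)\ge(1-o(1))\,p^{-1}e^{-0.4\lambda}\ge n^{0.09}\qquad\text{for }x\notin[0.4n,0.6n].
\end{equation}

\subsection{Counting Witnesses}

\begin{lem}\label{switch}
Assign to each $A\subseteq[n]$ a subset $T(A)\subseteq A$, such that $T(A\cup\{y\})\subseteq T(A)\cup\{y\}$ for all $y$. Put $Y(A)=\{y\notin A:y\in T(A\cup\{y\})\}$. Let $0\le\nu=O(\ln n)$, and suppose that $p|Y(V_m)|\ge\nu$ wop whenever $|m-k|\le\sqrt k$. Then, for $m\in\{k-1,k\}$ and $0\le\zeta\le1/2$,
\[
\E\,\zeta^{|T(V_m)|}\le(1+o(1))\,e^{-(1-\zeta)\nu},
\]
where $0^0=1$.
\end{lem}
\begin{proof}
Put $f_m(z)=\E z^{|T(V_m)|}$, $\ell=\lceil\ln^3n\rceil$ and $\tau=(1-\zeta)/\ell$. Consider $k-1\le m\le k+\ell$ and $0\le z\le1$. Let $\beta$ be the largest failure probability in the hypothesis. Form $V_{m+1}$ by adding a uniform new point $y$ to $V_m$, and write $T=T(V_m)$ and $Y=Y(V_m)$.

If $y\notin Y$, then $|T(V_{m+1})|\le|T|$. Hence
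\[
f_{m+1}(z)\ge\E\Big[z^{|T|}\Big(1-\frac{|Y|}{n-m}\Big)\Big].
\]
Given $V_{m+1}$, the point $y$ is uniform in it, and always $|T(V_{m+1})|-1\le|T|$. Hence
\[
f_{m+1}'(z)=(m+1)\,\E\big[z^{|T(V_{m+1})|-1};\,y\in Y\big]\ge(m+1)\,\E\Big[z^{|T|}\frac{|Y|}{n-m}\Big].
\]
Now $(\tau(m+1)-1)/(n-m)\ge p(\tau-1/k)\ge0$. By convexity,
\[
f_{m+1}(z+\tau)\ge f_{m+1}(z)+\tau f'_{m+1}(z)\ge\big(1+\nu(\tau-1/k)\big)\big(f_m(z)-\beta\big).
\]
Start at $m\in\{k-1,k\}$ and $z=\zeta$, and iterate $\ell$ times. Since $f_{m+\ell}(1)=1$, we get
\[
f_m(\zeta)\le\big(1+\nu(\tau-1/k)\big)^{-\ell}+\ell\beta .
\]
The claim follows because $\nu^2/\ell$, $\nu\ell/k$ and $\ell\beta e^\nu$ all tend to $0$.
\end{proof}

Let $T_x(A,I)$ be the set of witnesses of $x$ in $A$ that lie in $I$. It does not depend on whether $x\in A$. Adding a point to $A$ cannot turn an old point into a witness, so $T_x(\cdot,I)$ has the inclusion property required in Lemma \ref{switch}.

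\begin{lem}\label{few}
For fixed $j\ge0$ and $m\in\{k-1,k\}$,
\[
\Pr\{|T_x(V_m,I)|\le j\}\le n^{o(1)}\exp\big(-\min\{\mu(x,I),3\ln n\}\big).
\]
\end{lem}
\begin{proof}
For $T=T_x(\cdot,I)$, the set $Y(A)$ contains every $y\in M_x(A,I)$ such that none of $y$, $2x-y$, $2y-x$ lies in $A$. By Lemma \ref{conc} and \eqref{basic}, whenever $|m'-k|\le\sqrt k$, wop
\begin{equation}\label{Y}
p|Y(V_{m'})|\ge\mu(x,I)-2n^{-1/5}(1+\mu(x,I)).
\end{equation}
Apply Lemma \ref{switch} with $\nu=\min\{\mu(x,I),3\ln n\}-o(1)$ and $\zeta=1/\ln n$, and use $\Pr\{|T|\le j\}\le\zeta^{-j}\E\zeta^{|T|}$.
\end{proof}

\begin{lem}\label{ghost}
Fix $r\ge1$ and suppose $\lambda\ge1$. Let $X\subseteq[n]$ consist of $r$ points, each with $\mu(x)\le3\ln n$, and put $\mu_X=\sum_{x\in X}\mu(x)$. Then
\[
\Pr\{\text{every }x\in X\text{ is a ghost of }V\}=(1+o(1))e^{-\mu_X}.
\]
\end{lem}
\begin{proof}
\emph{Upper bound.} Let $x\in X$, and let $d\ge(n-1)/2$ be its largest distance to a point of $[n]$. Then $\mu(x)\ge p\sum_{i=1}^dq(i)\ge(1-e^{-1/3})q(d)/p$. So $q(|x-y|)=O(p\ln n)$ for all $y\ne x$, and for distinct $x,x'\in X$,
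\[
\sum_{y\ne x,x'}q(|x-y|)\,q(|x'-y|)=O(\ln^2n).
\]
At most one $y$ has $|x-y|=|x'-y|$. Setting it aside, Lemma \ref{pattern}(i) gives $|M_x(V_m)\cap M_{x'}(V_m)|\le n^{0.1}$ wop. Take $T(A)=\bigcup_{x\in X}T_x(A,[n])$. The points counted in the proof of \eqref{Y} lie in $M_x(V_m)$, so adding over $x$ gives $p|Y(V_m)|\ge\mu_X-o(1)$ wop. Now apply Lemma \ref{switch} with $\zeta=0$.

\emph{Lower bound.} Put $M(A)=\bigcup_{x\in X}M_x(A)$ and $\nu=\mu_X+n^{-0.1}$. Call a non-empty set $A$ \emph{good} if it is disjoint from $X\cup M(A)$ and $p|M(A)|\le\nu$. All points of $X$ are ghosts of a good set. Let $S=V\cap M(V)$ and $A=V\setminus S$. We claim that whp $|S|\le n^{0.1}$ and $A$ is good.

The bound on $|S|$ follows from \eqref{basic}, and $X\cap V=\emptyset$ whp. For each $d$, each $x\in X$ and each sign, apply Lemma \ref{pattern}(ii) to the points $y$, $y\pm d$ and the distance $|x-y|$. Here $\sigma\le p\mu(x)$. We find that whp every $d$ has at most $R=2rC_0$ representations in $V$ that meet $S$. So every distance missing from $W(A)$ is $R$-rare in $V$.

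Consequently, if $y\in M_x(A)\setminus M_x(V)$, then $|x-y|$ is $R$-rare in $V$, and $s\pm(x-y)\in V$ for some $s\in S$ and some sign. By \eqref{basic}, applied for all $s\in[n]$, there are whp at most $n^{0.2}$ such $y$. With Lemma \ref{conc}, this gives $p|M(A)|\le\nu$.

Suppose next that $w\in A\cap M_x(A)$ for some $x\in X$. Since $w\notin S$, the distance $|x-w|$ occurs in $V$. So there are $s\in S$ and $u=s\pm(x-w)\in V$. There is also $x'\in X$ with $|x'-s|\notin W$. The distances $|x-w|$ and $|x'-s|$ are distinct and $R$-rare in $V$. Either $w,s,u$ are distinct, or $u=w$, which forces $s=2w-x$ because $s\ne x$. By Lemma \ref{janson}(ii), the expected number of these configurations in $\tV$ is at most
\[
n^{o(1)}\sum_{x,x'\in X}\Big(p^3\sum_{w,s}q(|x-w|)\,q(|x'-s|)+p^2\sum_wq(|x-w|)\Big)\le p\,n^{o(1)}.
\]
By \eqref{transfer}, whp $V$ contains none. This proves the claim.

The set $V$ is determined by $A$ and the subset $S\subseteq M(A)$. Let $\pi$ be the maximum of $\Pr\{V_{k-j}\text{ is good}\}$ over $0\le j\le n^{0.1}$. The claim gives
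\[
1-o(1)\le\sum_{j\le n^{0.1}}\pi\,\frac{\binom n{k-j}}{\binom nk}\,\frac{(\nu/p)^j}{j!}\le\pi\,e^{\nu/(1-p)}.
\]
So $\pi\ge(1-o(1))e^{-\mu_X}$. Take $j$ attaining the maximum, and form $V$ by adding $j$ random points to $V_{k-j}$. If $V_{k-j}$ is good, these points avoid $X\cup M(V_{k-j})$ with probability $1-O(n^{0.1}\ln n/k)$. In that case all points of $X$ remain ghosts.
\end{proof}

\subsection{Recovery Below the Threshold}\label{possible}

In this section $\theta\le\ln16-\eps$, so $\lambda\le\ln n$. Put $L=n^{2\rho}/p$, which is $o(n)$ by \eqref{range}. Define the \emph{windows} $I^-=[n]\cap[0,L]$ and $I^+=n-1-I^-$. We speak of the \emph{sparse case} if $\lambda\le\rho\ln n$, and of the \emph{dense case} otherwise. A relation $y_1+y_2+y_3=y_4+y_5+y_6$ is \emph{trivial} if its two sides have the same terms up to order.

\begin{lem}\label{typical}
The following hold whp.
\begin{enumerate}[(i)]
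\item The points of $V$ within $5L$ of an end of $[n]$ satisfy only trivial relations.
\item Each window contains at least $n^{2\rho}/2$ points of $V$, and no distance has more than $n^\rho$ representations in $V$.
\item Every $x\in[n]$ within $\rho n$ of one end has a witness in the window at the other end. In the sparse case, every $x\in[n]$ has a witness in each window.
\item In the dense case, $[n]\setminus W$ has $o(n)$ elements, and one of them is at most $\rho n/4$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) After cancellation, a non-trivial relation is one of boundedly many linear equations with non-zero coefficients in $s\le6$ distinct points. In a set of $N$ integers it has at most $N^{s-1}$ solutions, each contained in $V$ with probability at most $p^s$. So a non-trivial relation occurs there with probability
\begin{equation}\label{relation}
O\big(p(1+pN)^5\big).
\end{equation}
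For $N=O(L)$, this is $O(pn^{10\rho})=o(1)$.

(ii) Use Chebyshev's inequality, and Lemma \ref{pattern}(i) with $g=2$, $h=0$ and $\sigma\le\lambda$.

(iii) In each case $q(|x-y|)\ge n^{-\rho-o(1)}$ on the window, so $\mu(x,I^\pm)\ge n^{\rho-o(1)}$. Apply Lemma \ref{few} and a union bound.

(iv) Since $\mu(0)\le1/p$, Lemma \ref{conc} gives $|[n]\setminus W|\le2/p^2=2n/\lambda$. Let $H$ count the $d\in[1,\rho n/4]$ missing from $W(\tV)$. By Lemma \ref{janson}(i),
\[
\E H\ge(\rho n/9)e^{-\lambda(1-\rho/8)}\to\infty,\qquad \E[H(H-1)]\le(1+o(1))(\E H)^2 .
\]
So $\Pr\{H=0\}=o(1)$. The property $H=0$ is preserved by adding points, and $\Pr\{|\tV|\ge k\}\to1/2$. Hence $V$ also has this property with probability $o(1)$.
\end{proof}

The next two lemmas are deterministic consequences of (i)--(iv). These properties are invariant under reflection of $[n]$, so we may suppose $U=V-v_0$.

For a normalized solution $U'$, put $\bU'=D-U'$. For $0\le t\le D$,
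\begin{equation}\label{sum}
t\in U'+\bU'\iff D-t\in W\iff t\in U+\bU .
\end{equation}
The least positive element of $U$ is $a$. Let $b$ be that of $\bU$. By (ii), the numbers $a$, $b$, $v_0$ and $n-1-v_{k-1}$ are at most $L$.

Let $\alpha,\alpha',\alpha''\in U$ and $\beta,\beta'\in\bU$ be at most $4L$. Write them in terms of points of $V$ and apply (i), noting that points near opposite ends are different. This gives
\begin{align}
\alpha+\beta=\alpha'+\beta'&\ \Longrightarrow\ \alpha=\alpha',\label{R1}\\
\alpha+\alpha'+\beta=\alpha''+\beta'&\ \Longrightarrow\ 0\in\{\alpha,\alpha'\}.\label{R2}
\end{align}
The same holds with $U$ and $\bU$ exchanged. By \eqref{R1}, $U\cap\bU\cap[0,4L]=\{0\}$. By \eqref{R2} and its mirror image, for $0\le t\le3L$,
\begin{equation}\label{test}
t,\,t+a\in U+\bU\iff t\in\bU,\qquad\quad t,\,t+b\in U+\bU\iff t\in U .
\end{equation}

\begin{lem}\label{seed}
$F_0=\{0,a,D-b,D\}$, and this set is forced.
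\end{lem}
\begin{proof}
By \eqref{sum} and \eqref{test}, for $0\le t\le3L$ we have $D-t\in W\cap(W+a)$ exactly when $t\in\bU$. So $f=D-b$.

Suppose a normalized solution $U'$ has $b\notin\bU'$. Since $0,a\in U'$, \eqref{sum} and \eqref{test} give $\bU'\cap[0,3L]\subseteq\bU$. Thus $\bU'$ has no element in $(0,b]$. But $b\in U'+\bU'$, so $b\in U'$. The second half of \eqref{test} now gives $\bU'\cap[0,3L]\subseteq U$ as well. Therefore $\bU'\cap[0,3L]=\{0\}$, and by \eqref{sum},
\begin{equation}\label{wrong}
(U+\bU)\cap[0,3L]\subseteq U'.
\end{equation}

In the sparse case, every $x\in U'+v_0$ has a witness $w\in V\cap I^-$. By \eqref{wrong}, $w\in U'+v_0$. So $|x-w|\in W$, which forces $x\in V$. Hence $U'\subseteq U$ and $b\in U\cap\bU$, a contradiction.

In the dense case, suppose that $t\in\bU'$ with $0<t\le\rho n/2$. For each $y\in V\cap I^-$, the point $x=y+t$ has a witness $w\in V\cap I^+$. By \eqref{wrong}, $U'$ contains $(y-v_0)+(v_{k-1}-w)$. It also contains $D-t$, and these two points are at distance $w-x$. So $w-x\in W$, which forces $x\in V$. Then $t$ has at least $n^{2\rho}/2$ representations in $V$, contrary to (ii).

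Hence $\bU'\cap[0,\rho n/2]=\{0\}$, and $U'$ contains $(D-W)\cap[0,\rho n/2]$. By (iv), this includes all but $o(n)$ integers of that interval. So every $d\le\rho n/4$ is a distance in $U'$, which contradicts the last part of (iv).
\end{proof}

It follows that every $F_i$ is forced, and that every $Z_i$ contains all normalized solutions.

\begin{lem}\label{rounds}
We have $V\cap\Omega\subseteq F_2+v_0$. In the sparse case, $Z_2=F_2=U$.
\end{lem}
\begin{proof}
By \eqref{sum} and \eqref{test}, $Z_1$ agrees with $U$ on $[0,3L]$ and on $[D-3L,D]$. Let $\alpha\in U\cap[0,3L]$. A representation of $D-\alpha$ in $Z_1$ has the form $\{\alpha',D-\beta'\}$ with $\alpha'+\beta'=\alpha$. Then $\alpha'\in U$ and $\beta'\in\bU$, so $\alpha'=\alpha$ by \eqref{R1}. Thus $\alpha\in F_1$. The other end is symmetric, so $F_1+v_0$ contains all points of $V$ in both windows.

By (iii), $Z_2+v_0$ agrees with $V$ within $\rho n$ of each end. A point $v\in V\cap\Omega$ has a witness $w$ in the opposite window, and $|v-w|\ge n-1-\rho n$. Any pair in $[n]$ at this distance has both of its points within $\rho n$ of the ends. So $\{v,w\}$ is the only such pair in $Z_2+v_0$, and $v\in F_2+v_0$.

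In the sparse case, (iii) gives $Z_2=U$. It also gives every vertex of $G(U)$ a neighbour.
\end{proof}

By Lemma \ref{rounds}, $V\subseteq Z_3+v_0\subseteq V\cup\Gamma$, where
\[
\Gamma=\{x\in[n]\setminus V:\ |x-w|\in W\text{ for all }w\in V\cap\Omega\}.
\]
Between the two thresholds, $\Gamma$ has polynomially many points. We show that the last graph step succeeds in spite of them.

\begin{lem}\label{last}
In the dense case, whp every $v\in V$ has a partner $w\in V\setminus\{v\}$ such that $\{v,w\}$ is the only representation of $|v-w|$ in $V\cup\Gamma$.
\end{lem}
\begin{proof}
By \eqref{mu0}, $\mu_0\ge(\frac12+5\gamma)\ln n$ for some fixed $\gamma\in(0,0.1)$. Each point contributes at most $p$ to $\mu(x,\cdot)$. So by \eqref{centre} and \eqref{side}, we can choose deterministic sets $I_x\subseteq\{y\in\Omega:|x-y|>n/3\}$ with
\[
(\tfrac12+4\gamma)\ln n\le\mu(x,I_x)\le4\ln n,
\]
and with $\mu(x,I_x)\ge3\ln n$ for $x\notin[0.4n,0.6n]$. Write
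\[
T_x(A)=T_x(A,I_x),\qquad \Gamma_i(A)=\{x\in[n]:|T_x(A)|\le i\}.
\]
Note that $\Gamma\subseteq\Gamma_0(V)$. Put $J=\lceil1/\gamma\rceil$, $C_1=2C_0(2,1)+1$ and $j=JC_1$. Below, $\pm$ means that at least one sign works. Define
\[
Q_v(A)=\{y\in I_v:\ |v-y|\notin W(A),\text{ and }x\pm(v-y)\in A\text{ for some }x\in\Gamma_j(A)\}.
\]
The following hold whp.
\begin{enumerate}[(a)]
\item For all distinct $x,s\in[n]$, at most $C_1$ points $w\in V\cap I_x$ are such that $|x-w|$ is $2J$-rare in $V$ and $s\pm(x-w)\in V$.
\item For all $x,v\in[n]$, at most $n^\gamma$ points $y\in I_v$ are such that $|v-y|$ is $2J$-rare in $V$ and $x\pm(v-y)\in V$.
\item $|\Gamma_{j+J}(V)|\le n^{1/2-3\gamma}$, and $\Gamma_0(V)\subseteq[0.4n,0.6n]$.
\item $|T_v(V)|\ge3J$ for every $v\in V$.
\item There is no pair consisting of a point $v\in[n]$ and a $J$-subset $S\subseteq V$ such that $S\subseteq Q_v(V\setminus S)$ and $|Q_v(V\setminus S)|\le n^{1/2-2\gamma}$.
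\end{enumerate}
Indeed, (a) is Lemma \ref{pattern}(ii) with $\sigma\le4p\ln n$, after setting aside $w=(s+x)/2$. Part (b) follows from \eqref{basic}, and (c) from Lemma \ref{few} and Markov's inequality. For (d), recall that $T_v(V)=T_v(V\setminus\{v\})$. So the expected number of exceptions is at most
\[
\frac{k}{n-k+1}\,\E|\Gamma_{3J}(V_{k-1})|\le n^{-4\gamma+o(1)}.
\]
For (e), take a uniform $J$-subset $S$ of $V$. Given $V\setminus S$, it is a uniform $J$-subset of the complement. So the expected number of pairs in (e) is at most
\[
n\binom kJ\Big(\frac{n^{1/2-2\gamma}}{n-k}\Big)^J\le n^{1-2\gamma J+o(1)}=o(1).
\]

Assume (a)--(e), and suppose that $v\in V$ has no partner. Choose $3J$ witnesses $w_i\in T_v(V)$. Each distance $|v-w_i|$ has another representation in $V\cup\Gamma$. It is not inside $V$, because $w_i$ is a witness. It is not inside $\Gamma$, by (c) and $|v-w_i|>n/3$. So it is $\{x_i,u_i\}$ with $x_i\in\Gamma$ and $u_i\in V$. Also $u_i\ne w_i$, since otherwise $|x_i-v|=2|v-w_i|>2n/3$, contrary to (c).

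Join $w_i$ to $u_i$ whenever $u_i$ is one of the chosen witnesses. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colourable. We can therefore choose a set $S$ of $J$ of the witnesses such that $u_i\notin S$ whenever $w_i\in S$. Put $A=V\setminus S$. Every distance missing from $W(A)$ is $2J$-rare in $V$.

Let $x\in\Gamma$ and $w\in T_x(A)$. Then $|x-w|\in W\setminus W(A)$, so $s\pm(x-w)\in V$ for some $s\in S$. By (a), $|T_x(A)|\le j$. Thus $\Gamma\subseteq\Gamma_j(A)$. For $w_i\in S$ we have $|v-w_i|\notin W(A)$ and $u_i\in A$, so $S\subseteq Q_v(A)$.

Finally, $T_x(V)\subseteq T_x(A)\cup S$ for all $x$, so $\Gamma_j(A)\subseteq\Gamma_{j+J}(V)$. By (b) and (c), $|Q_v(A)|\le n^{1/2-2\gamma}$. This contradicts (e).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and the first half of (iii)]
Assume \eqref{range}. In the sparse case, Lemma \ref{rounds} shows that whp the output is $U$ and that $U$ is the only normalized solution. In the dense case, Lemmas \ref{seed}--\ref{last} show that whp $F_3=U$ and that this set is forced. This is (i). If moreover $\theta\le\ln4-\eps$, then $\mu_0\ge(e^{\eps/2}-o(1))\ln n$. Lemma \ref{few} with $I=\Omega$, together with \eqref{centre} and \eqref{side}, then gives $\Gamma=\emptyset$ whp. So $Z_3=U$ is the only normalized solution.

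Now let $3\le k<n^{1/7}$. By \eqref{relation} with $N=n$, whp all relations in $V$ are trivial. Suppose again that $U=V-v_0$, and let $z\in W\cap(W+a)$. Write $z=y-y'$ and $z-a=w-w'$ with points of $V$. Then $y+w'+v_0=y'+w+v_1$, so $y'=v_0$ or $w=v_0$. In the first case $z\in U$, and in the second $z=a$. Thus $W\cap(W+a)=U\setminus\{0\}$.

No $z$ with $0<z<a$ has $D-z\in W$, so $Z(\{0,a,D\})=U$. Also $G(U)$ is complete, since no distance is repeated. Hence $U$ is the only normalized solution, $F_0\subseteq U$, and $Z_1=F_1=F_3=U$.
\end{proof}

\subsection{Ambiguity Above the Thresholds}\label{impossible}

\begin{lem}\label{many}
Fix $0<\kappa<\kappa'<1$. If $\lambda\ge\rho\ln n$ and $\mu_0\le\kappa\ln n$, then whp $V$ has at least $n^{1-\kappa'}$ ghosts $x$ with $|M_x(V)|\le4p^{-1}\ln n$.
\end{lem}
\begin{proof}
By \eqref{centre}, $\mu(x)\le(\kappa+o(1))\ln n$ for $|x-n/2|\le n/\ln^2n$. Let $N$ count the ghosts in this interval. Lemma \ref{ghost} with $r=1,2$ gives $\E N\ge n^{1-\kappa-o(1)}$ and $\E[N(N-1)]\le(1+o(1))(\E N)^2$. Apply Chebyshev's inequality, and use Lemma \ref{conc} to bound $|M_x(V)|$.
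\end{proof}

\begin{lem}\label{swap}
Suppose $\theta\ge\ln16+\eps$ and $k\le n/2$, without assuming \eqref{range}. Then whp there are a point $v\in V$ and at least $2\sqrt n$ points $x\in[n]\setminus V$ such that
\[
W(V\setminus\{v\})=W(V\cup\{x\})=W.
\]
\end{lem}
\begin{proof}
First assume \eqref{range}. By \eqref{mu0}, $\mu_0\le(\frac12-4\gamma)\ln n$ for some fixed $\gamma\in(0,0.1)$. Put $s=\lfloor n^{1/2-\gamma}\rfloor$. Generate $V$ by adding a uniform set $S$ of $s$ new points to $A=V_{k-s}$. Replacing $k$ by $k-s$ changes $\lambda$ by $o(1)$, and changes $\mu_0$ by a factor $1+o(1)$. By Lemma \ref{many}, whp $A$ has a set $X$ of at least $n^{1/2+2\gamma}$ ghosts, each with $|M_x(A)|=O(p^{-1}\ln n)$. Condition on such an $A$.

Call $x\in X$ \emph{spoiled} if $S$ meets $M_x(A)$. This has probability $O(s\ln n/k)=o(1)$, also conditionally on $x\in S$. The hypergeometric variable $|S\cap X|$ has mean tending to infinity, so whp it is at least half its mean. By Markov's inequality, whp some $v\in S\cap X$ is unspoiled, and at least $|X|/2-s\ge2\sqrt n$ points $x\in X\setminus S$ are unspoiled. All distances from an unspoiled point to $V$ lie in $W(A)$, which is contained in $W(V\setminus\{v\})$. This proves the claim in this range.

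Now let $k>10\sqrt{n\ln n}$. Let $A$ be a uniform subset of $V$ of size $m=\lceil5\sqrt{n\ln n}\rceil$. Apply Lemma \ref{janson}(i) and \eqref{transfer} with $m$ in place of $k$. They show that $W(A)$ contains every $d\le2n/3$, except with probability $O(n^2\cdot n^{-25/3})$. By Chebyshev's inequality, whp the interval $[n/3,2n/3]$ contains a point $v\in V\setminus A$ and at least $n/10$ points $x\notin V$. All distances from these points to $[n]$ lie in $W(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and the second half of (iii)]
Each set $(V\setminus\{v\})\cup\{x\}$ from Lemma \ref{swap} is a solution with $k$ elements. It has the same diameter as $V\setminus\{v\}$, and hence the same endpoints. So each of these sets is equivalent to at most one other, and whp there are at least $\sqrt n$ equivalence classes of $k$-element solutions.

Given $W$, the set $V$ is uniform among the $k$-element solutions inside $[n]$. Every class has either $n-D$ or $2(n-D)$ members there. When there are at least $\sqrt n$ classes, any guess is therefore correct with conditional probability at most $2/\sqrt n$. This proves (ii).

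If $\theta\ge\ln4+\eps$, then $\mu_0\le(e^{-\eps/2}+o(1))\ln n$. Whp a ghost exists, by Lemma \ref{many} in the range \eqref{range} and by Lemma \ref{swap} above it. Adding it to $V$ gives a solution with $k+1$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
Here $\theta\to\ln4$ and $\lambda\sim\ln n$. Whp every normalized solution contains $U$, as shown in Section \ref{possible}. On this event, all solutions are equivalent to $V$ exactly when $V$ has no ghost.

By Lemma \ref{few}, whp no $x$ with $\mu(x)>3\ln n$ is a ghost. Let $N$ count the ghosts among the other points. By \eqref{centre} and \eqref{side}, these points satisfy $\mu(x)=\mu_0\cosh(p^2(x-n/2))+o(1)$. Laplace's method gives
\[
\sum_{x:\,\mu(x)\le3\ln n}e^{-\mu(x)}=(1+o(1))\,\frac{e^{-\mu_0}}{p^2}\sqrt{\frac{2\pi}{\mu_0}}\ \longrightarrow\ \Lambda=\sqrt{2\pi}\,e^{-t},
\]
since $p^{-2}\sim n/\ln n$. The largest term of the sum tends to $0$. So by Lemma \ref{ghost}, the $r$-th factorial moment of $N$ tends to $\Lambda^r$ for each $r$. Hence $N$ converges in distribution to a Poisson variable with mean $\Lambda$, and $\Pr\{N=0\}\to e^{-\Lambda}$.
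\end{proof}

\section{Numerical Example}

The theorems are asymptotic, and we report no simulations. The following small instance illustrates the steps. Let
\[
W=\{0,3,4,5,7,8,13,20,24,25,27,29,32,33,37,40\}.
\]
Then $D=40$, $a=3$ and $W\cap(W+3)=\{3,7,8,27,32,40\}$. So
\[
F_0=\{0,3,32,40\},\qquad Z_1=\{0,3,7,8,27,32,40\}.
\]
The pairs $\{7,40\}$ and $\{0,27\}$ are edges of $G(Z_1)$, while $8$ is isolated. Thus $F_1=\{0,3,7,27,32,40\}$. The second intersection step removes $8$, because $8-7\notin W$. Hence $Z_2=F_1$, and the algorithm returns $\{0,3,7,27,32,40\}$, whose distance set is $W$.

\end{document}
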